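\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\RCO}{R_{\mathrm{CO}}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Entropy Bounds on the Gap Between\\ Conference Key and GHZ Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salek and Winter turned a conference key protocol for multipartite mixed states into a protocol that distills Greenberger-Horne-Zeilinger (GHZ) states, at a loss in rate. We ask how much of this loss is necessary. Let $m$ players share a finite-dimensional state $\rho$ whose purification is held by the eavesdropper, and let $K(\rho)$ and $D(\rho)$ be its key and GHZ capacities under unlimited public communication. From a new single-letter achievable rate we derive that $K(\rho)-D(\rho)\leq(1-1/m)S(\rho)$, where $S$ is the von Neumann entropy. In the other direction, for every $m\geq2$ we construct private states of arbitrarily large entropy $s$ with $K-D\geq s/2-O(\log s)$, even if separable operations on any number of copies are allowed. The optimal constant is therefore $1/2$ for two players. For $m\geq3$ we only locate it between $1/2$ and $1-1/m$, and show that the upper value is attained when distillation is restricted to a single copy. If one player holds at least half of the shield of our states, the bounds determine the GHZ capacity up to $O(\log s)$, and the Salek-Winter rate is optimal to this accuracy. For three players with equal shares, the GHZ capacity lies at least $s/6-O(\log s)$ below the distillable entanglement of every bipartition.
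\end{abstract}

\section{Introduction and preliminaries}

\IEEEPARstart{M}{easuring} a GHZ state gives all its holders one bit of conference key, so key is never harder to distill than GHZ entanglement. The opposite conversion is harder. A key protocol that is run in superposition leaves the players with further quantum registers, called the shield, which are correlated with the key and destroy its coherence. This paper is about the rate that must be paid to remove them.

We first fix notation. All systems are finite-dimensional, $m\geq2$, $[m]=\{1,\ldots,m\}$, and $A_J=(A_j:j\in J)$. Logarithms are binary, $S$ denotes the von Neumann entropy and $H$ the Shannon entropy. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\ket{\Gamma_m}=(\ket0^{\ox m}+\ket1^{\ox m})/\sqrt2$. The players share copies of $\rho^{A_1\ldots A_m}$, and the eavesdropper's system $E$ always purifies $\rho$.

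The GHZ capacity $D(\rho)$ is the supremum of the rates $k/n$ at which local operations and classical communication (LOCC) turn $\rho^{\ox n}$ into $\Gamma_m^{\ox k}$ with fidelity tending to $1$. An $(n,\varepsilon)$ key protocol is an LOCC protocol on $\rho^{\ox n}$, with a finite public transcript $T$ and outputs $K_1,\ldots,K_m\in\mathcal K$, such that
\begin{equation}\label{eq:key}
\begin{split}
 \Pr\{K_1=\ldots=K_m\}&\geq1-\varepsilon,\\
 \tfrac12\big\|\Omega^{K_1TE^n}-u^{K_1}\ox\tau^{TE^n}\big\|_1&\leq\varepsilon .
\end{split}
\end{equation}
Here $\Omega$ is the final state, $u$ is uniform and $\tau$ is some state. The key capacity $K(\rho)$ is the supremum of the rates $\frac1n\log|\mathcal K|$ attainable with $\varepsilon\to0$. The number of rounds is unrestricted in both tasks, and $D(\rho)\leq K(\rho)$.

Our starting point is the work of Salek and Winter \cite{SW}, which builds on communication for omniscience \cite{CN,SW22}. Let player $j$ apply a pure instrument, that is, one with a single Kraus operator per outcome. Call its outcome $X_j$ and its quantum output $A_j'$, and write $X=X_{[m]}$. The resulting state is
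\begin{equation}\label{eq:omega}
 \omega=\sum_xP(x)\proj x^X\ox\proj{\theta_x}^{A'_{[m]}E}.
\end{equation}
Let $\RCO$ be the minimum of $\sum_iR_i$ subject to
\begin{equation}\label{eq:CO}
 \sum_{i\in J}R_i\geq S(X_J|X_{[m]\setminus J}A_j')_\omega
\end{equation}
for all $j\in[m]$ and $J\subseteq[m]\setminus j$. Theorems 2 and 14 of \cite{SW} give, for every $j$,
\begin{align}
 K(\rho)&\geq S(X|E)-\RCO,\label{eq:SWkey}\\
 D(\rho)&\geq S(X|E)-\RCO-I(X:A'_{[m]\setminus j}|E).\label{eq:SWghz}
\end{align}
For pure $\rho$ the last term can be dropped \cite{SW22}. For mixed $\rho$ it can be reduced by a multi-letter optimisation over local unitaries \cite[Thm.~16]{SW}, but the size of the necessary loss is left open there. Sun \cite{Sun} has since proved that $K=D$ for all pure states.

Some loss is unavoidable, because there are private states with perfect key and almost no distillable entanglement \cite{HHHO,AH}. The standard proofs use partial transposition across a bipartition, as does the Rains bound \cite{Rains}; see \cite{Murray} for its multipartite extensions. Converses that go beyond bipartitions were recently obtained for networks of Bell pairs or GHZ states \cite{Sun,SE,IRT}, where however $K=D$. Random private states were studied in \cite{CFL}, with regard to single-copy distinguishability and key repeaters.

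The present work measures the loss against the entropy of the state. Define
\begin{equation}\label{eq:cm}
 c_m=\sup_\rho\frac{K(\rho)-D(\rho)}{S(\rho)},
\end{equation}
where $\rho$ runs over the $m$-partite states that are not pure. For two players, $c_2\leq\frac12$ follows from known results. Indeed $K\leq\frac12I(A:B)$ \cite{CSW}, while $D\geq\max\{S(A),S(B)\}-S(AB)$ by hashing \cite{DW}; compare the channel inequality in \cite{LLSS}. With more players this argument is not available, since the entropies of subsystems do not determine $K$ or $D$ even for pure states \cite{Sun}.

In Section~\ref{sec:direct} we replace the last term of \eqref{eq:SWghz} by a single-letter quantity that is at most $(1-\frac1m)S(E|X)$, and deduce $c_m\leq1-\frac1m$. In Section~\ref{sec:converse} we prove a converse for randomly twisted private states. It gives $c_m\geq\frac12$, hence $c_2=\frac12$, and shows for every $m$ that our loss term cannot be multiplied by any constant smaller than $1$. We do not determine $c_m$ for $m\geq3$.

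\section{GHZ distillation from conference key}\label{sec:direct}

A shield held by one player does no harm, since that player can make it independent of the key by Uhlmann's theorem \cite{DW}. We therefore let all the other players measure their shields. They do so in a way that reveals almost nothing about the key through the outcomes, and that leaves the remaining shield as entangled with $E$ as possible.

\subsection{Omniscience protocol with measured shields}

For the state \eqref{eq:omega}, define
\begin{align*}
 a_j&=\min_{J\subseteq[m]:\,j\in J}S(A_J'|X)_\omega,\\
 \Delta(\omega)&=S(E|X)_\omega-\max_ja_j .
\end{align*}

\begin{theorem}\label{thm:rate}
For every state $\rho^{A_1\ldots A_m}$ and all pure instruments,
\begin{equation}\label{eq:rate}
 D(\rho)\geq S(X|E)_\omega-\RCO-\Delta(\omega).
\end{equation}
Moreover, $0\leq\Delta(\omega)\leq(1-\frac1m)S(E|X)_\omega$.
\end{theorem}

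The proof uses entanglement of assistance and a coherent form of privacy amplification. We review them first. The following is the achievability part of the min-cut theorem for assistance, in the form in which it is proved in \cite{HOW}.

\begin{lemma}[{\cite{SVW,HOW}}]\label{lem:eoa}
Let $\theta$ be a pure state on $BEC_1\ldots C_l$ and $\delta>0$. For all large $n$, the systems $C_1^n,\ldots,C_l^n$ can be measured one after the other so that the pure state left on $B^nE^n$ has average entanglement entropy at least
\[
 n\Big(\min_{I\subseteq[l]}S(BC_I)_\theta-\delta\Big).
\]
Each measurement has finitely many outcomes and rank-one elements, and may depend on the earlier outcomes.
\end{lemma}

A \emph{shield measurement} of block length $b$ consists of rank-one measurements of $A_2'^b,\ldots,A_m'^b$, performed in this order. Each has a fixed finite outcome set, and each may depend on $x^b$ and on the earlier outcomes. We write $U$ for the list of outcomes obtained on $\omega^{\ox b}$. Key-controlled measurements with key-independent outcomes are also the device of \cite[Lemma~3]{Sun}. Here they must in addition preserve entanglement with $E$.

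\begin{lemma}\label{lem:shield}
For every $\delta>0$ there is a shield measurement of some block length $b$ such that
\[
 S(X^b|E^bU)\geq b\big(H(X)-S(E)+a_1-4\delta\big).
\]
\end{lemma}

\begin{proof}
For a word $w$ of length $b_0$, let $\theta_w$ be the tensor product of the corresponding states $\theta_x$, and put $a(w)=\min_{J\ni1}S(A_J'^{b_0})_{\theta_w}$. This is the minimum of finitely many sums of i.i.d.\ terms. We can thus fix $b_0$ with $\mathbb E\,a(w)\geq b_0(a_1-\delta)$. Next fix $n_0$ so that Lemma~\ref{lem:eoa}, with player $1$ in the role of $B$, applies to $n_0$ copies of each of the finitely many states $\theta_w$.

Let $b$ be a multiple of $b_0$. Cut $x^b$ into words of length $b_0$ and collect equal words into groups of $n_0$. The number of words left over is bounded independently of $b$. Players $2,\ldots,m$ apply Lemma~\ref{lem:eoa} to each group and measure the leftover systems in any basis. Entanglement entropy adds over the groups. For large $b$, the list $Y$ of outcomes therefore satisfies
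\begin{equation}\label{eq:assist}
 S(E^b|X^bY)\geq b(a_1-3\delta).
\end{equation}

We now relabel the outcomes to hide their dependence on $x^b$. Let $\nu$ bound the number of outcomes of all these measurements, and let $\lambda>\nu$ be an integer. Suppose that, given $x^b$ and the earlier outcomes, a player's measurement has elements $M_y$ occurring with probabilities $q(y)$. Choose integers $n_y>q(y)(\lambda-\nu)$ with sum $\lambda$. Split $M_y$ into $n_y$ equal parts and number all the parts by $[\lambda]$.

Every new outcome has conditional probability at most $1/(\lambda-\nu)$. Hence
\[
 I(X^b:U)\leq(m-1)\log\frac{\lambda}{\lambda-\nu}\leq\delta
\]
for large $\lambda$. The later players recover the old outcomes from the new ones and $x^b$. The post-measurement states are unchanged, so \eqref{eq:assist} holds with $U$ in place of $Y$. The claim follows from
\[
 S(X^b|E^bU)=H(X^b|U)+S(E^b|X^bU)-S(E^b|U)
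\]
and $S(E^b|U)\leq bS(E)$.
\end{proof}

We use three standard facts about the smooth min-entropy $H_{\min}^\eta(X|W)$ of a classical register $X$ \cite{Tom}. First, for $0<\eta<1$ it equals $nS(X|W)+o(n)$ on $n$ independent copies. Second, conditioning on a further classical register $L$ lowers it by at most $\log|L|$. Third, every two-universal family of hash functions to $k$ bits contains an $f$ with
\begin{equation}\label{eq:LHL}
\begin{split}
 &\tfrac12\big\|\omega^{f(X)W}-u\ox\omega^W\big\|_1\\
 &\qquad\leq2\eta+2^{(k-H^\eta_{\min}(X|W))/2}.
\end{split}
\end{equation}
The next lemma is a one-shot form of the last step of \cite{DW} and of \cite[Thm.~14]{SW}.

\begin{lemma}\label{lem:pa}
Let $T$ be public, and suppose that given $T=t$ the state is
\[
 \sum_x\sqrt{P(x|t)}\,\ket x^{\ox m}\ket{\theta_{x,t}}^{BE},
\]
where $B$ belongs to player $1$. For every $k$ and $0\leq\eta<1$, the players can produce $\Gamma_m^{\ox k}$ by LOCC with fidelity at least
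\[
 1-2\eta-2^{(k-H^\eta_{\min}(X|ET))/2}.
\]
The entropy refers to the state obtained by measuring $x$.
\end{lemma}

\begin{proof}
Encode $x$ as a string of at least $k$ bits. The surjective linear maps to $\mathbb F_2^k$ are two-universal, so one of them, $f$, satisfies \eqref{eq:LHL} with $W=ET$. After a linear change of coordinates, $x=(y,z)$ with $y=f(x)$.

Players $2,\ldots,m$ measure their copies of $z$ in the Hadamard basis and announce the results. Player $1$ removes the resulting signs using the remaining copy of $z$. The state is now $\sum_y\ket y^{\ox m}\ket{\xi_{y,t}}$, where the unnormalised vector $\xi_{y,t}$ is shared by player $1$ and $E$.

Let $\zeta_t$ purify $\omega_t^E=\sum_y\xi^E_{y,t}$ on the same systems, with an ancilla for player $1$ if needed. By Uhlmann's theorem, a unitary of player $1$ controlled by $y$ gives each $\xi_{y,t}$ the inner product $F(\xi_{y,t}^E,\omega_t^E)$ with $\zeta_t$. The overlap with $\ket{\Gamma_m}^{\ox k}\ket{\zeta_t}$ is then
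\[
 2^{-k/2}\sum_yF(\xi_{y,t}^E,\omega_t^E)=F\big(\omega_t^{f(X)E},u\ox\omega_t^E\big).
\]
The output fidelity is at least the average of this number over $t$. Since fidelity is at least one minus the trace distance, \eqref{eq:LHL} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume $a_1=\max_ja_j$. Fix $\delta>0$, take the shield measurement of Lemma~\ref{lem:shield}, and let $n$ be a large multiple of $b$. The players apply their instruments coherently to $n$ copies and obtain
\[
 \sum_{x^n}\sqrt{P(x^n)}\,\ket{x_1^n}\cdots\ket{x_m^n}\ket{\theta_{x^n}}.
\]

The omniscience theorem of \cite{SW22}, quoted as \cite[Lemma~3]{SW}, provides messages $\ell_j=f_j(x_j^n)$ of total length at most $n(\RCO+\delta)$. It also provides measurements $(M^{(j)}_{\xi})_\xi$ on $A_j'^n$, depending on $x_j^n$ and $\ell=\ell_{[m]}$, that return $\xi=x^n$ with average error $\varepsilon_n\to0$. The players measure and announce the $\ell_j$. Player $j$ then applies the isometry $\sum_\xi(M_\xi^{(j)})^{1/2}\ox\ket\xi$, controlled by $x_j^n$.

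Compare this isometry with the ideal one that appends $\ket{x^n}$. Both are diagonal in $x^n$, so for the comparison we can postpone the measurement of $\ell$. Their outputs have inner product
\[
 \sum_{x^n}P(x^n)\bra{\theta_{x^n}}(M^{(j)}_{x^n})^{1/2}\ket{\theta_{x^n}}\geq1-\varepsilon_n .
\]
Replacing the $m$ decoders by ideal ones, one at a time, thus changes the state by at most $m\sqrt{2\varepsilon_n}$ in norm. We continue with the ideal state. Each player erases the redundant copy of $x_j^n$, which leaves, for each $\ell$, the unnormalised vector
\[
 \sum_{x^n\text{ consistent with }\ell}\sqrt{P(x^n)}\,\ket{x^n}^{\ox m}\ket{\theta_{x^n}}.
\]

Players $2,\ldots,m$ now perform the shield measurement on each block of length $b$ and announce the outcomes. They control it coherently by their own copy of $x^b$: if the elements for $x^b$ are $\proj{v_{u|x^b}}$, the Kraus operators are $\sum_{x^b}\proj{x^b}\ox\bra{v_{u|x^b}}$. The result has the form required by Lemma~\ref{lem:pa}, with $T=(L,U^{n/b})$.

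The joint state of $X^n$, $U^{n/b}$ and $E^n$ is the $(n/b)$-th tensor power of the state in Lemma~\ref{lem:shield}. For every fixed $0<\eta<1$, we therefore have
\begin{multline*}
 H^\eta_{\min}(X^n|E^nT)\\
 \geq n\big(H(X)-S(E)+a_1-\RCO-5\delta\big)-o(n).
\end{multline*}
Now $H(X)-S(E)=S(X|E)-S(E|X)$. As $\delta$ and $\eta$ are arbitrary, Lemma~\ref{lem:pa} proves \eqref{eq:rate}.

It remains to bound $\Delta$. Put $h(J)=S(A_J'|X)$ and $\hat h(I)=\min_{J\supseteq I}h(J)$. Strong subadditivity and $h\geq0$ give
\[
 h(J\cup J')\leq h(J)+h(J')
\]
for all $J$ and $J'$, so $\hat h$ is subadditive. It is also monotone. Since every $\theta_x$ is pure, $\hat h([m])=S(E|X)$. Hence
\[
 \max_ja_j\leq S(E|X)\leq\sum_ja_j\leq m\max_ja_j,
\]
which is the second claim.
\end{proof}

For pure $\rho$ we have $\Delta=0$, and \eqref{eq:rate} is the rate of \cite{SW22}. In general neither of \eqref{eq:SWghz} and \eqref{eq:rate} dominates the other for fixed instruments. For example, the loss in \eqref{eq:SWghz} vanishes whenever $\theta_x$ is independent of $x$.

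An entropy bound can also be extracted from \cite[Thm.~16]{SW}, by permuting the shields so as to sort $x^n$. Their state then depends only on the type of $x^n$, so that
\[
 I(X^n:A_{[m]}'^nE^n)\leq nS(E)+nS(E|X)+O(\log n).
\]
This bounds the loss by $2S(E|X)$. Theorem~\ref{thm:rate} lowers the coefficient from $2$ to $1-\frac1m$.

\subsection{Arbitrary key protocols}

Theorem~\ref{thm:rate} applies equally to the output of any key protocol, where omniscience of the keys costs almost nothing.

\begin{theorem}\label{thm:gap}
For every state $\rho^{A_1\ldots A_m}$, with the eavesdropper holding its purification,
\[
 K(\rho)-D(\rho)\leq\Big(1-\frac1m\Big)S(\rho).
\]
\end{theorem}

\begin{proof}
Take an $(n,\varepsilon)$ key protocol and put $\kappa=\log|\mathcal K|$. Let the players keep all their ancillas, and stop the protocol just before the keys are measured. Given $T=t$, they share a state $\rho_t$ that is purified by $E^n$. By repeating this on many blocks and pooling the blocks with equal transcripts, we get
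\[
 nD(\rho)\geq\sum_tP(t)D(\rho_t).
\]

Apply Theorem~\ref{thm:rate} to each $\rho_t$, with pure instruments that measure the keys, so that $X=(K_1,\ldots,K_m)$. The right-hand side of \eqref{eq:CO} is at most $H(X|K_j,T=t)$. The choice $R_i=\sum_jH(X|K_j,T=t)$ for all $i$ is thus feasible. By Fano's inequality, the average of $\RCO$ over $t$ is at most $m^2+m^3\varepsilon\kappa$.

By \eqref{eq:key} and the continuity of conditional entropy \cite[Lemma~2]{Win},
\[
 S(X|E^nT)\geq S(K_1|E^nT)\geq(1-2\varepsilon)\kappa-2 .
\]
Finally, $S(E^n|XT)\leq S(E^n)=nS(\rho)$. Together these give
\begin{multline*}
 nD(\rho)\geq\big(1-(m^3+2)\varepsilon\big)\kappa-m^2-2\\
 -\Big(1-\frac1m\Big)nS(\rho).
\end{multline*}
Divide by $n$ and let $n\to\infty$ and $\varepsilon\to0$.
\end{proof}

\section{Limits on GHZ distillation from private states}\label{sec:converse}

We turn to states for which a loss of this order is necessary. Fix integers $d_1\geq\ldots\geq d_m\geq1$ and write
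\[
 r=\prod_jd_j,\qquad s_j=\log d_j,\qquad s=\log r .
\]
Player $j$ has a key register of dimension $N$ and a shield $B_j$ of dimension $d_j$. Let $E=E_1\ldots E_m$, and let $\ket\Phi=\bigotimes_j\ket{\Phi_j}$, where $\Phi_j$ is maximally entangled on $B_jE_j$ and $|E_j|=d_j$. Given unitaries $U_1,\ldots,U_N$ on $E$, define
\begin{equation}\label{eq:gamma}
 \ket\Psi=\frac1{\sqrt N}\sum_{x=1}^N\ket x^{\ox m}\ox(\1\ox U_x^\dagger)\ket\Phi
\end{equation}
and $\gamma=\Tr_E\Psi$.

The eavesdropper's state is $\1/r$ for every $x$. Thus $S(\gamma)=s$, and measuring $x$ yields $\log N$ bits of perfect key without communication. The mutual information between player $1$ and the others is $2\log N$, so $K(\gamma)=\log N$ by \cite{CSW}. For the instruments that measure only $x$, we have $\RCO=0$, $a_j=s_j$ and $\Delta=s-s_1$. Theorem~\ref{thm:rate} gives
\begin{equation}\label{eq:lower}
 D(\gamma)\geq\log N-(s-s_1).
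\end{equation}

\subsection{Converse for arbitrarily many copies}

A channel is \emph{separable} if it has Kraus operators that are tensor products over the players. Every LOCC channel is separable. Put
\[
 \mu=\min\{s/2,\ s-s_1\}.
\]

\begin{theorem}\label{thm:converse}
Let $p\geq4$ be an even integer with $r\geq2p^2$, and let $N=r^{2p}$. There are unitaries $U_1,\ldots,U_N$ such that
\[
 D(\gamma)\leq R^*:=\log N-\Big(1-\frac2p\Big)\mu+\log p .
\]
More precisely, for all $n$ and $k$, every separable channel $\Lambda$ satisfies
\[
 F\big(\Gamma_m^{\ox k},\Lambda(\gamma^{\ox n})\big)^2\leq2^{nR^*-k}.
\]
\end{theorem}

The idea is as follows. In a successful branch of a protocol the players hold a pure state. The eavesdropper is then left with a vector $e$ that does not depend on $x$. For a fixed $x$, however, local measurements can only steer her to vectors that are products after $U_x$ is applied. We will show that no $e$ is close to such a vector for many values of $x$.

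For a unit vector $\varphi\in E^n$, let
\[
 g(\varphi)=\max|\langle v_1\ox\cdots\ox v_m|\varphi\rangle|^2,
\]
where the maximum is over unit vectors $v_j\in E_j^n$. With $U_{x^n}=U_{x_1}\ox\cdots\ox U_{x_n}$, put
\[
 G_n=\max_{\|e\|=1}\frac1{N^n}\sum_{x^n}g(U_{x^n}e).
\]

\begin{lemma}\label{lem:fid}
For any unitaries in \eqref{eq:gamma} and any separable channel $\Lambda$,
\[
 F\big(\Gamma_m^{\ox k},\Lambda(\gamma^{\ox n})\big)^2\leq2^{-k}N^nG_n .
\]
\end{lemma}

\begin{proof}
Let $L_\alpha=\bigotimes_jL_{\alpha,j}$ be the Kraus operators. The squared fidelity is $\sum_\alpha\|w_\alpha\|^2$, where
\[
 w_\alpha=\big(\bra{\Gamma_m}^{\ox k}L_\alpha\ox\1\big)\ket\Psi^{\ox n}\in E^n .
\]
Let $e_\alpha$ be a unit vector with $\langle e_\alpha|w_\alpha\rangle=\|w_\alpha\|$.

For fixed $\alpha$ and $x^n$, expand player $j$'s output in the computational basis:
\[
 (L_{\alpha,j}\ox\1)\ket{x^n}\ket{\Phi_j}^{\ox n}=\sum_{y\in\{0,1\}^k}\ket y\ket{v_{j,y}},
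\]
with $v_{j,y}\in E_j^n$. The number $Q(\alpha|x^n)=\prod_j\sum_y\|v_{j,y}\|^2$ is the probability of $\alpha$ on the input $\ket{x^n}^{\ox m}\ket\Phi^{\ox n}$. In particular, $\sum_\alpha Q(\alpha|x^n)=1$.

The term $x^n$ of $\Psi^{\ox n}$ contributes
\[
 (2^kN^n)^{-1/2}\sum_y\langle U_{x^n}e_\alpha|v_{1,y}\ox\cdots\ox v_{m,y}\rangle
\]
to $\langle e_\alpha|w_\alpha\rangle$. The modulus of the sum over $y$ is at most
\[
 \sqrt{g(U_{x^n}e_\alpha)}\sum_y\prod_j\|v_{j,y}\|\leq\sqrt{g(U_{x^n}e_\alpha)\,Q(\alpha|x^n)} .
\]
Here we used the Cauchy-Schwarz inequality for the factors $j=1,2$, and $\|v_{j,y}\|^2\leq\sum_{y'}\|v_{j,y'}\|^2$ for the others. Summing over $x^n$ and applying Cauchy-Schwarz again gives
\[
 \|w_\alpha\|^2\leq2^{-k}G_n\sum_{x^n}Q(\alpha|x^n).
\]
The sum of this over $\alpha$ is the claim.
\end{proof}

We must bound $G_n$ for vectors $e$ that are entangled across the copies. Two known devices serve this purpose. One is to bound product overlaps by a partial transpose, as in Montanaro's work on tensor powers of random channels \cite{Mon}. The other is to average moments over an independent random unitary in each copy, as in \cite{SS,LLSS}.

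For an operator $W$ on $E^{\ox p}$, define
\begin{align*}
 \overline W&=\frac1N\sum_x(U_x^\dagger)^{\ox p}\,W\,U_x^{\ox p},\\
 \mathcal T(W)&=\int(U^\dagger)^{\ox p}\,W\,U^{\ox p}\,dU,
\end{align*}
where $dU$ is the Haar measure. Suppose $\|W\|_\infty\leq1$ and draw the $U_x$ independently from $dU$. Then $\mathbb E\|\overline W-\mathcal T(W)\|_2^2\leq\|W\|_2^2/N\leq r^p/N$. Some choice of unitaries therefore satisfies
\begin{equation}\label{eq:sample}
 \|\overline W-\mathcal T(W)\|_\infty\leq\sqrt{r^p/N}.
\end{equation}

\begin{lemma}\label{lem:G}
Under the assumptions of Theorem~\ref{thm:converse}, there are unitaries such that for all $n$,
\[
 G_n\leq\big(p\,2^{-(1-2/p)\mu}\big)^n .
\]
\end{lemma}

\begin{proof}
We first collect the $E_j$ into three groups $F_1,F_2,F_3$, with log-dimensions $t_1,t_2,t_3$. We also find weights $w_{12},w_{13},w_{23}\geq0$ with sum $\mu$ such that
\begin{equation}\label{eq:weights}
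\begin{split}
 w_{12}+w_{13}&\leq t_1,\qquad w_{12}+w_{23}\leq t_2,\\
 w_{13}+w_{23}&\leq t_3 .
\end{split}
\end{equation}
If $s_1\geq s/2$, take the groups $\{1\}$, $\{2,\ldots,m\}$ and $\emptyset$, with $w_{12}=\mu$ and the other weights zero. Otherwise let $i$ be the first index with $s_1+\ldots+s_i>s/2$. Take the groups $\{1,\ldots,i-1\}$, $\{i\}$ and $\{i+1,\ldots,m\}$, each of which has log-dimension at most $s/2$. The weights $w_{12}=s/2-t_3$, $w_{13}=s/2-t_2$ and $w_{23}=s/2-t_1$ then have the required properties.

For a unit vector $\varphi\in E^n$, let $\sigma$ be its marginal on $F_1^nF_2^n$, and let $\sigma^{T_2}$ be the partial transpose on $F_2^n$. Unit vectors $v_i\in F_i^n$ satisfy
\begin{align*}
 |\langle v_1v_2v_3|\varphi\rangle|^2&\leq\bra{v_1v_2}\sigma\ket{v_1v_2}\\
 &=\bra{v_1\bar v_2}\sigma^{T_2}\ket{v_1\bar v_2}\leq\|\sigma^{T_2}\|_\infty .
\end{align*}
Let $\chi$ be the cycle $(1\,2\ldots p)$, and let $V_\pi$ denote the operator permuting $p$ copies of a system according to $\pi$. On $E^{\ox p}$, put
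\[
 W=V_\chi^{F_1}\ox V_{\chi^{-1}}^{F_2}\ox\1^{F_3}.
\]
Since $p$ is even,
\[
 g(\varphi)^p\leq\Tr(\sigma^{T_2})^p=\bra\varphi^{\ox p}W^{\ox n}\ket\varphi^{\ox p}.
\]
Insert $\varphi=U_{x^n}e$ and average over $x^n$. The letters are independent, so the right-hand side becomes $\bra e^{\ox p}\overline W^{\ox n}\ket e^{\ox p}$. By Jensen's inequality,
\begin{equation}\label{eq:Gn}
 G_n\leq\|\overline W\|_\infty^{n/p}.
\end{equation}

By Schur-Weyl duality, $\mathcal T(W)=\sum_\pi z_\pi V_\pi^E$ for some coefficients $z_\pi$. Let $|\pi|$ be $p$ minus the number of cycles of $\pi$. Then $|\pi^{-1}\pi'|$ is a metric on the permutations. Twirling preserves $\Tr V_\pi^\dagger W$, so for every $\pi$,
\begin{equation}\label{eq:gram}
 \sum_{\pi'}r^{-|\pi^{-1}\pi'|}z_{\pi'}=2^{-t_1l_1-t_2l_2-t_3l_3},
\end{equation}
where $l_1,l_2,l_3$ are the distances from $\pi$ to $\chi$, to $\chi^{-1}$ and to the identity.

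These three permutations have pairwise distances $p-2$, $p-1$ and $p-1$, a count familiar from the negativity of random states \cite{DQW}. Any two of $l_1,l_2,l_3$ thus sum to at least $p-2$. By \eqref{eq:weights},
\[
 \sum_it_il_i\geq\sum_{i<i'}w_{ii'}(l_i+l_{i'})\geq(p-2)\mu .
\]

The matrix in \eqref{eq:gram} has diagonal entries $1$, and each row sums to
\[
 \prod_{i=1}^{p-1}\Big(1+\frac ir\Big)\leq e^{p^2/(2r)}<\frac32 .
\]
Taking in \eqref{eq:gram} a $\pi$ that maximises $|z_\pi|$, we get $\max_\pi|z_\pi|\leq2\cdot2^{-(p-2)\mu}$.

Choose the unitaries according to \eqref{eq:sample}. The error there is $r^{-p/2}\leq2^{-(p-2)\mu}$, so
\[
 \|\overline W\|_\infty\leq(2\,p!+1)\,2^{-(p-2)\mu}\leq p^p\,2^{-(p-2)\mu}.
\]
This choice does not depend on $n$, and \eqref{eq:Gn} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Insert Lemma~\ref{lem:G} into Lemma~\ref{lem:fid} to get the fidelity bound. At any rate above $R^*$ the fidelity tends to zero, so $D(\gamma)\leq R^*$.
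\end{proof}

\subsection{Optimality of the protocols}

\begin{corollary}\label{cor:main}
Let $s\geq8$, and let $\gamma$ be the state of Theorem~\ref{thm:converse} for the smallest even integer $p\geq s$. Then
\begin{equation}\label{eq:twosided}
 \mu-\log(2s+4)\leq K(\gamma)-D(\gamma)\leq s-s_1 .
\end{equation}
Consequently $\frac12\leq c_m\leq1-\frac1m$ for all $m\geq2$, and $c_2=\frac12$.
\end{corollary}

\begin{proof}
We have $p<s+2$ and $2^s\geq2(s+2)^2$, so Theorem~\ref{thm:converse} applies. Its bound gives the first inequality, because $2\mu/p\leq1$. The second is \eqref{eq:lower}. For $d_1=\ldots=d_m$ we have $\mu=s/2$, and letting $s\to\infty$ yields $c_m\geq\frac12$. The upper bound on $c_m$ is Theorem~\ref{thm:gap}.
\end{proof}

Suppose that player $1$ holds at least half of the shield, $s_1\geq s/2$. The two sides of \eqref{eq:twosided} then differ by $\log(2s+4)$, and
\[
 D(\gamma)=\log N-(s-s_1)+O(\log s).
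\]
Taking $s_1=s/2$ shows, for every $m$, that Theorem~\ref{thm:rate} becomes false if $\Delta$ is multiplied by a constant smaller than $1$.

The Salek-Winter rate \eqref{eq:SWghz} is optimal for these states to the same accuracy. To see this, let everybody measure $x$, and let players $2,\ldots,m$ also measure their shields in the computational basis. Then $A'_{[m]\setminus1}$ is trivial and $S(X|E)=\log N$. The rates $R_1=0$ and $R_i=s_i$ for $i\geq2$ satisfy \eqref{eq:CO}, so \eqref{eq:SWghz} gives at least $\log N-(s-s_1)$. No choice of instruments, block length or further interaction can improve on this by more than $\log(2s+4)$.

The converse also detects a loss that no bipartition shows. Take $m=3$ and $s_1=s_2=s_3=s/3$. Any two players together have entropy $\log N+2s/3$. By hashing \cite{DW}, the distillable entanglement across each bipartition is therefore at least $\log N-s/3$. Nevertheless,
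\[
 D(\gamma)\leq\log N-s/2+\log(2s+4).
\]
For large $s$, this is smaller than every upper bound that also bounds the key capacity, and smaller than every upper bound on the distillable entanglement of a cut.

\subsection{Distillation from a single copy}

On one copy, the loss $s-s_1$ is necessary for all $m$ and all shield dimensions. For equal shares it equals $(1-\frac1m)s$.

\begin{theorem}\label{thm:oneshot}
Let $N=r^{3d_1}$. There are unitaries in \eqref{eq:gamma} with the following property. For $0<\varepsilon\leq\frac12$, let $k_\varepsilon$ be the largest number of GHZ states that LOCC can produce from one copy of $\gamma$ with fidelity at least $1-\varepsilon$. Then
\[
 -2\log\tfrac1\varepsilon-1\leq k_\varepsilon-(\log N-s+s_1)\leq2m+3 .
\]
The upper bound also holds for separable channels.
\end{theorem}

\begin{proof}
Let players $2,\ldots,m$ measure their shields in the computational basis and announce the result $T$. It is uniform on $r/d_1$ values and independent of $x$. Given $x$ and $T$, the eavesdropper's state is a projector of rank $d_1$ divided by $d_1$. Comparison with the maximally mixed state on $TE$ gives $H_{\min}(X|ET)\geq\log N-s+s_1$. Lemma~\ref{lem:pa} with $\eta=0$ proves the lower bound.

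For the upper bound we use the symmetric subspace method \cite{Harrow}. Put $p=d_1$, and let $W$ be the tensor product of the projectors onto the symmetric subspaces of the $E_j^{\ox p}$. The $p$-th tensor power of a product vector lies in the range of $W$. Hence $g(\varphi)^p\leq\bra\varphi^{\ox p}W\ket\varphi^{\ox p}$. For every unit vector $e$,
\[
 \bra e^{\ox p}\mathcal T(W)\ket e^{\ox p}
 =\frac{\prod_j\binom{d_j+p-1}{p}}{\binom{r+p-1}{p}}
 \leq\Big(\frac{4^md_1}{r}\Big)^p .
\]
Choose the unitaries by \eqref{eq:sample}, where the error is now $r^{-p}$. Jensen's inequality gives $G_1\leq2\cdot4^md_1/r$. Lemma~\ref{lem:fid} with $F\geq\frac12$ completes the proof.
\end{proof}

\section{Discussion}

The equality of conference key and GHZ capacities for pure states is stable under mixing. The two differ by at most $(1-\frac1m)S(\rho)$, whatever the dimensions and the key protocol. The loss that Salek and Winter met in making their protocol coherent can thus always be brought below the entropy of the state. It can also be as large as half of that entropy, up to a logarithmic term, for every protocol. In our examples the key is longer than the shield, $\log N=2ps$, so these statements concern the difference $K-D$ rather than the ratio $K/D$.

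The value of $c_m$ for $m\geq3$ remains open. Theorem~\ref{thm:oneshot} does not pass directly to many copies, because the product overlap $g$ is not multiplicative. As in \cite{HW}, for any unit vector $\varphi\in E$, the vector $\varphi\ox\bar\varphi$ has squared overlap $1/r$ with a product of $m$ local maximally entangled states. Any upper bound on $g$ that is multiplicative and invariant under complex conjugation is therefore at least $r^{-1/2}$. The partial transpose bound in Lemma~\ref{lem:G} is of this kind, which explains why it stops at $s/2$. A stronger converse would have to avoid this obstruction, or use a property of LOCC that separable channels lack.

\end{document}
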